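# The Size of the Projected-Polyhedron Tree at Simple Roots

Claude

*Autonomous unpublished manuscript*

## Abstract

The Projected-Polyhedron algorithm of Sherbrooke and Patrikalakis clips a box one side at a time, and bisects a side whenever more than a fraction $\gamma$ of it survives. Linear convergence suggests that a simple root costs $O(\log(1/\varepsilon))$ boxes at tolerance $\varepsilon$. We show that this is true in two variables but fails in three or more at the customary value $\gamma=0.8$, even for linear equations. We work in exact arithmetic, with a fixed system whose roots in the starting box are simple, and with $\gamma=2^{-\beta}\in[1/2,1)$. For $n\ge3$ variables and Jacobians without zero entries, the tree of boxes has logarithmic size when $\gamma=1/2$, and size $O(\varepsilon^{-(n-2)(1/\beta-1)})$ when $\gamma>1/2$. This exponent is optimal. For arbitrary nonsingular Jacobians the bound is $O(\varepsilon^{-(n-2)/\beta})$, and this exponent is optimal for $n\ge5$. Refusing to split sides shorter than $\varepsilon$ does not remove the power law. Comparing each clipped side with the longest side of the box does.

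**Keywords:** CAGD, Bernstein basis, subdivision, Bézier clipping, polynomial systems, cluster effect.

## 1 Introduction

Many intersection and distance computations in geometric modeling reduce to solving $n$ polynomial equations in a box. The Projected-Polyhedron (PP) algorithm [10] is a standard tool for this task. It shrinks each side of the box in turn by means of planar convex hulls. If a side keeps more than a fraction $\gamma$ of its length, the algorithm suspects several roots and bisects that side. The boxes it generates form the *bounding-box tree*.

The analysis in [10] has two parts. Theorem 5.12 follows the box containing a simple root and gives a linear rate. Corollary 5.7 bounds the whole tree by $2^{np}$ nodes, where $\gamma^p<\varepsilon$, and is offered only as a proof of termination. Nothing is proved about the boxes which lie beside the root. We therefore ask: **how large can the bounding-box tree be when every root is simple?**

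It can be very large. Take $\gamma=0.8$, $\varepsilon=10^{-8}$, and

$$x-y=0,\qquad 4x-3y=0,\qquad 8x-7y+z=0 \tag{1}$$

on $[-1,1]^3$. The algorithm reports more than $3\times10^{11}$ roots. The $x$ and $y$ sides shrink by a factor $3/4$ per cycle, which passes the test. The $z$ side is not clipped, so it is halved in every cycle. Since $1/2<3/4$, thin boxes are created faster than they can be discarded.

In this paper we determine the worst case of this effect for Jacobians without zero entries in every dimension, and for all nonsingular Jacobians when $n\ge5$. In the latter case, for $1/2\le\gamma<1$, the termination bound $2^{np}$ turns out to be correct once $n$ is replaced by $n-2$.

Section 2 reviews related work, Section 3 fixes notation, and Section 4 states the results. Upper bounds are proved in Section 5 and lower bounds in Section 6. Section 7 gives examples and discusses the choice of a splitting rule. Section 8 records what remains open.

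## 2 Literature Review

Clipping with projected control points, with a split when too little is removed, goes back to Nishita, Sederberg and Kakimoto [7]. The $n$-dimensional algorithm is due to Sherbrooke and Patrikalakis [10], and its later use is described in [8]. Schulz [9] proved quadratic convergence of Bézier clipping for curve intersection. Mourrain and Pavone [6] precondition the system before projecting. This restores quadratic convergence at simple roots, and they also give complexity bounds for their method. Our results concern the algorithm without preconditioning.

For linear equations, a PP step is the same as bounds propagation. It is well known that propagation between two equations can converge at a slow geometric rate [1], and both of our constructions use such a pair.

An excess of boxes near a solution is called the *cluster effect* [3, 4]. Its usual analysis counts boxes of a common width, and traces the excess to degeneracy or to enclosures of too low an order. Bounds on subdivision trees such as [2, 5, 12] also rely on boxes whose shape is controlled. The growth studied here occurs at nonsingular roots and with exact enclosures of each equation. It comes from the unbounded aspect ratios that the splitting rule creates.

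Preferring long sides is an old heuristic; see the survey in [11]. Rule G below adapts it to PP, and we claim no novelty for that idea. We know of no earlier power-law lower bound for PP at a simple root, and of no improvement on Corollary 5.7 of [10] for the original splitting rule.

## 3 Notation

Throughout, $n\ge2$ and $f=(f_1,\dots,f_n)$ is a fixed polynomial system. Each $f_k$ is represented with a fixed degree, at least 1, in each variable.

A *box* is a product $B=X_1\times\dots\times X_n$ of compact intervals, which may be points. We write $w_j(B)=|X_j|$ and $L(B)=\max_jw_j(B)$. Distances are measured in the maximum norm. The set $B\cap\{x_j=t\}$ is called a *slice*.

**Definition 3.1** The *control points* of $f_k$ over $B$ are the pairs $(\xi_I,v_I)$, where the $v_I$ are its Bernstein coefficients over $B$ and the $\xi_I$ form the corresponding uniform grid in $B$. Put

$$H_{jk}(B)=\{t:(t,0)\in\operatorname{conv}\{(\xi_{I,j},v_I)\}_I\},\qquad J_j(B)=\bigcap_{k=1}^nH_{jk}(B).$$

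These sets are subintervals of $X_j$, possibly empty. By the convex hull property, $t\in H_{jk}(B)$ whenever the slice $x_j=t$ contains a zero of $f_k$. The converse holds if $f_k$ is affine, or more generally if $f_k$ is multi-affine and the coefficient of $x_j$ is constant.

**Definition 3.2** A root is *simple* if the Jacobian $A=(a_{kj})$ there is nonsingular. It is *full* if, in addition, no entry of $A$ is zero. The $k$th row of $A$ is denoted by $A_k$.

We put $\beta=\log_2(1/\gamma)$. Constants, including those in $O$ and $\Omega$, may depend on the system, the starting box and $\gamma$, but never on $\varepsilon$. Both symbols refer to all sufficiently small $\varepsilon$. The letters $C$ and $c$ denote positive constants which may change from line to line.

## 4 Formulation

The tree begins with a box $B_0$ at depth 0. A node $B$ with $L(B)<\varepsilon$ is a leaf, and is *reported* as a root. At any other node, of depth $d$, we take a *step* in the direction $j\equiv d+1\pmod n$ and compute $J=J_j(B)$. If $J$ is empty, $B$ has no children. Otherwise $X_j$ is replaced either by $J$, giving one child, or by the two halves of $J$, giving two. The second case is a *split*. A step with $\emptyset\ne J\ne X_j$ is a *clip*, whether or not it splits. A *cycle* consists of $n$ consecutive steps.

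We consider three rules:

- **Rule S** (standard, as in [10]): split if $|J|>\gamma w_j(B)$.
- **Rule T** (truncated): split if $|J|>\gamma w_j(B)$ and $w_j(B)\ge\varepsilon$.
- **Rule G** (guarded): split if $|J|>\gamma L(B)$.

Let $N(\varepsilon)$ be the number of nodes and $R(\varepsilon)\le N(\varepsilon)$ the number of reported boxes. The pseudocode of [10] tests the tolerance only after a split or at the end of a cycle. This changes $N$ by a bounded factor. It does not affect our lower bounds, whose paths are followed to the end of a cycle.

**Theorem 4.1** *Use rule S with $1/2\le\gamma<1$, and suppose that all roots in $B_0$ are simple.*

1. *If $n=2$, then $N(\varepsilon)=O(\log(1/\varepsilon))$.*
2. *If $n\ge3$ and all roots in $B_0$ are full, then $N(\varepsilon)=O(\log(1/\varepsilon))$ for $\gamma=1/2$, and $N(\varepsilon)=O(\varepsilon^{-(n-2)(1/\beta-1)})$ for $\gamma>1/2$.*
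3. *If $n\ge3$, then $N(\varepsilon)=O(\varepsilon^{-(n-2)/\beta})$.*

**Theorem 4.2** *Use rule S.*

1. *Let $n\ge3$, $1/2<\gamma<1$ and $\alpha<(n-2)(1/\beta-1)$. There are a box $B_0$ and a linear system, with a full root inside $B_0$, for which $R(\varepsilon)=\Omega(\varepsilon^{-\alpha})$. This remains true for all sufficiently nearby polynomial systems of any fixed degrees.*
2. *Let $n\ge5$, $0<\gamma<1$ and $\alpha<(n-2)/\beta$. There are a box $B_0$ and a multi-affine system, whose only root is simple and inside $B_0$, for which $R(\varepsilon)=\Omega(\varepsilon^{-\alpha})$.*

**Theorem 4.3** *Let $1/2\le\gamma<1$, and suppose that all roots in $B_0$ are simple.*

1. *Under rule T, if $n\ge3$, $\gamma>1/2$ and these roots are full, then $N(\varepsilon)=O(\varepsilon^{-(n-2)(1-\beta)})$. The exponent cannot be lowered, even for linear systems.*
2. *Under rule G, $N(\varepsilon)=O(\log(1/\varepsilon))$ for every $n$.*

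## 5 Upper Bounds on the Bounding-Box Tree

In this section $1/2\le\gamma<1$, and all roots in $B_0$ are simple. We call a node *live* if it has a child. It suffices to count live nodes.

Under each rule, a step leaves its side no longer than $\gamma L(B)$, unless that side is already shorter than $\varepsilon$. Hence, on any path $B_0,B_1,\dots$ of live nodes,

$$L(B_{d+n})\le\gamma L(B_d). \tag{2}$$

In particular, for each constant $M$, such a path has only $O(1)$ nodes with $\delta\le L\le M\delta$, uniformly in $\delta$.

### 5.1 Establishing Bounds

We use a standard estimate, which follows from Lemma 5.10 and equation (30) of [10]. For a fixed polynomial $g$ and boxes $B$ in a bounded region, the control points of $g$ satisfy

$$|v_I-g(\xi_I)|\le CL(B)^2. \tag{3}$$

In particular, every Bernstein coefficient of $g$ is within $CL(B)$ of every value of $g$ on $B$.

**Lemma 5.1** *Suppose the origin is a root, with Jacobian $A$. There is a constant $K$ with the following property. Let $B\subset[-h,h]^n$ with $h\le1$, let $t\in X_j$, and let $[\lambda,\mu]$ be the range of $A_kx$ on the slice $x_j=t$.*

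1. *If $t\in H_{jk}(B)$, then $\lambda\le Kh^2$ and $\mu\ge-Kh^2$.*
2. *If $\lambda\le-Kh^2$ and $\mu\ge Kh^2$, then $t\in H_{jk}(B)$.*

*Consequently,*

$$|a_{kj}|\,|J_j(B)|\le\sum_{i\ne j}|a_{ki}|\,w_i(B)+2Kh^2. \tag{4}$$

**Proof:** By (3) and Taylor's theorem, $|v_I-A_k\xi_I|\le Kh^2$. Thus every point $(x,v)$ in the convex hull of the control points satisfies $|v-A_kx|\le Kh^2$. This gives the first assertion, and (4) follows by comparing the two ends of $J_j(B)$.

Every $x\in B$ lies under some point of this hull. The hypothesis of the second assertion therefore yields projected points $(t,v)$ and $(t,v')$ with $v\le0\le v'$. □

**Lemma 5.2** *There is a constant $C_0$ such that every sufficiently small live node $B$ lies within distance $C_0L(B)$ of a root.*

**Proof:** Each $f_k$ has both a nonpositive and a nonnegative Bernstein coefficient over $B$. Hence $|f|\le CL(B)$ on $B$. If $B_0$ contains no root, this excludes small live nodes. Otherwise the roots are finite in number and simple, so on $B_0$ the norm $|f(x)|$ is at least a constant times the distance from $x$ to the nearest root. □

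Fix a small $L_*>0$. The conditions placed on it below involve only $f$, $B_0$ and $\gamma$. By (2), there is a depth $d_0$ from which on every live node has $L\le L_*$. Each such node then belongs to a single root, and its live descendants belong to the same root. We may therefore treat one root at a time.

For small $\varepsilon$, the tree down to depth $d_0$ does not depend on $\varepsilon$. So there is a $w_*>0$ such that every side at depth $d_0$ has length either zero or at least $w_*$.

Every column of $A$ has a nonzero entry. Applying (4) with $h=C_0L(B_d)$, we obtain, for every direction $i$ and every $d\ge d_0$,

$$L(B_{d+n})\le C_1\Big(\max_{j\ne i}w_j(B_d)+L(B_d)^2\Big). \tag{5}$$

Informally, a box with only one long side shrinks quadratically. This is the source of the factor $n-2$ in our exponents.

### 5.2 Counting Forks

Fix a root and a scale $\delta=2^i\varepsilon$, where $i\ge0$. Let $F_\delta$ be the set of live nodes of depth at least $d_0$ which belong to this root and satisfy $\delta\le L<2\delta$. We have to bound $\sum_\delta|F_\delta|$.

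Let $T_\delta$ consist of $F_\delta$ and its ancestors. All nodes of $T_\delta$ are live and have $L\ge\delta$. A *fork* is a node with two children in $T_\delta$. It is *narrow* if its depth is at least $d_0$ and its interval $J$ has length at most $8C_0\delta$. With $C_2=16C_0$, a narrow fork in direction $j$ satisfies $w_j<C_2\delta$.

**Lemma 5.3** *If every path in $T_\delta$ has at most $\nu$ narrow forks, then $|F_\delta|=O(2^\nu)$.*

**Proof:** All members of $F_\delta$ lie in a cube $W$ of side $4C_0\delta$. At a fork in direction $j$, both halves of $J$ meet the $j$th side $W_j$ of this cube. Hence the midpoint of $J$ lies in $W_j$.

Let $s$ be the midpoint at the first fork in direction $j$ on a path. At a later fork in this direction, the interval $J'$ lies on one side of $s$, and its midpoint $s'$ is again in $W_j$. Therefore $|J'|\le2|s-s'|\le8C_0\delta$.

It follows that a path has at most $\nu+n+d_0$ forks, so $T_\delta$ has at most $2^{\nu+n+d_0}$ leaves. By (2), each path contains $O(1)$ members of $F_\delta$. □

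**Proof of Theorem 4.3(2):** Under rule G, a narrow fork satisfies $\delta\le L<|J|/\gamma\le C_2\delta$. A path has $O(1)$ such nodes, so $|F_\delta|=O(1)$. There are $O(\log(1/\varepsilon))$ scales. □

**Proof of Theorem 4.1(3):** Consider a path in $T_\delta$. Let $d_1\ge d_0$ be the first depth at which $n-1$ sides are shorter than $C_2\delta$, or the end of the path if there is no such depth.

Before $d_1$, narrow forks occur in at most $n-2$ directions. From $d_1$ on, (5) gives

$$L(B_{d+n})\le\max\{2C_1C_2\delta,\ \gamma^3L(B_d)\},$$

provided that $2C_1L_*\le\gamma^3$.

Let $p_1$ be the number of complete cycles between $d_0$ and $d_1$. Let $p_2$ be the number of later cycles which end with $L>2C_1C_2\delta$. Only $O(1)$ other steps occur, and $\delta\le L_*\gamma^{p_1+3p_2}$. Since $n\le3(n-2)$, the number of narrow forks is at most

$$(n-2)p_1+np_2+O(1)\le\frac{n-2}{\beta}\log_2\frac1\delta+O(1).$$

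Now apply Lemma 5.3 and sum over the scales. □

### 5.3 Full Roots

In this subsection the root is full and the rule is S or T. We show that a clip pulls every side down with it. A side can then become much shorter than the others only by repeated halving.

**Lemma 5.4** *If the step at $B_e$, with $e\ge d_0$, is a clip with interval $J$, then $L(B_{e+n})\le C_3|J|$ on every path through $B_e$ that reaches this depth.*

**Proof:** Let $j$ be the direction of the step. By symmetry, assume that $u=\max J<\max X_j$. Then $u=\max H_{jk}$ for some $k$, so $f_k$ has no zero on the convex set $B_e\cap\{x_j>u\}$. Changing its sign if necessary, suppose that $f_k$ is positive there. Then $f_k\ge0$ on the slice $x_j=u$, and hence

$$f_k\ge-C|J|\quad\text{on }B_e\cap\{x_j\in J\}.$$

Let $B$ be any box in this set, and let $o$ be the vertex of $B$ at which $A_kx$ is least. The difference quotients of the control points of $f_k$ in direction $i$ are Bernstein coefficients of $\partial f_k/\partial x_i$. For small $L_*$, they have the sign of $a_{ki}$ and modulus at least $c$. Moving through the grid from $o$, we find that for every $i$ and $I$,

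$$v_I\ge f_k(o)+c\,|\xi_{I,i}-o_i|\ge-C|J|+c\,|\xi_{I,i}-o_i|.$$

Since $o_i$ is an endpoint of the $i$th side, $|t-o_i|$ is affine in $t$ on that side. The inequality therefore passes to the convex hull, and gives $|H_{ik}(B)|\le(C/c)|J|$. Apply this at each of the next $n-1$ steps. □

For the next two lemmas, fix a path $B_0,\dots,B_D$ in $T_\delta$. Note that a step which is not a clip keeps at least half of its side.

**Lemma 5.5** *In each direction, the path has at most $(1/\beta-1)\log_2(1/\delta)+O(1)$ narrow forks.*

**Proof:** Suppose that $B_d$ is a narrow fork in direction $j$. We claim that

$$w_j(B_d)\ge c\,\delta\,\gamma^{-D/n}\,2^{-d/n}. \tag{6}$$

*Case I:* No clip in direction $j$ occurs at a depth in $[d_0,d)$. Then $w_j(B_d)\ge w_*2^{-d/n-1}$, while (2) gives $\delta\le C\gamma^{D/n}$. This proves (6).

*Case II:* The last such clip occurs at depth $e$, with interval $J$. Then $e+n\le d$. By Lemma 5.4 and (2),

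$$w_j(B_d)\ge|J|\,2^{-(d-e)/n}\ge c\,L(B_{e+n})\,2^{-(d-e)/n}\ge c\,\delta\,\gamma^{-(D-e)/n}\,2^{-(d-e)/n}.$$

The last expression is the right side of (6) multiplied by $(2\gamma)^{e/n}$, which is at least 1.

Since $w_j(B_d)<C_2\delta$, inequality (6) implies $d\ge\beta D-O(1)$. There are thus at most $(1-\beta)D/n+O(1)$ narrow forks in direction $j$. Finally, (2) gives $D/n\le\beta^{-1}\log_2(1/\delta)+O(1)$. □

**Lemma 5.6** *All but $O(1)$ of the narrow forks on the path lie in at most $n-2$ directions.*

**Proof:** Suppose that by depth $d$ narrow forks have occurred in every direction other than some $i$. It suffices to show that $D\le d+O(1)$. We may assume that $d+n\le D$, and we shall prove that $L(B_{d+n})\le C\delta$.

Put $\mu_s=\max_{j\ne i}w_j(B_s)$. Then $\mu_d<C_2\delta$ and $\mu_{d_0}\ge w_*$. Let $e$ be the last depth in $[d_0,d)$ with a clip in a direction other than $i$, if there is one, and let $J$ be its interval. Then $\mu_s\ge|J|/2$ for $e<s\le e+n$.

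If $e+n>d$, Lemma 5.4 gives $L(B_{d+n})\le2C_3\mu_d$, as required.

Otherwise put $s_0=e+n$, or $s_0=d_0$ if $e$ does not exist. The ratio $\kappa_s=L(B_s)/\mu_s$ is then bounded at $s_0$, by $2C_3$ or by $L_*/w_*$. For $s_0\le s\le d-n$ we have $\mu_{s+n}\ge\mu_s/2$. Hence (5) gives

$$\kappa_{s+n}\le2C_1(1+L_*\kappa_s)\le2C_1+\kappa_s/2,$$

provided that $4C_1L_*\le1$. So $\kappa_s$ is bounded for some $s\ge s_0$ with $d-n<s\le d$. For this $s$ we obtain $L(B_d)\le\kappa_s\mu_s\le2\kappa_s\mu_d\le C\delta$. □

**Proof of Theorem 4.1(2):** Lemmas 5.3, 5.5 and 5.6 give

$$|F_\delta|=O\big(\delta^{-(n-2)(1/\beta-1)}\big). \tag{7}$$

If $\beta=1$, each scale contributes $O(1)$. If $\beta<1$ and $n\ge3$, the sum over scales is geometric. □

**Proof of the upper bound in Theorem 4.3(1):** Under rule T, a narrow fork in direction $j$ has $\varepsilon\le w_j<C_2\delta$, and at least halves that side. Each direction therefore has at most $\log_2(\delta/\varepsilon)+O(1)$ narrow forks. Together with Lemmas 5.3, 5.5 and 5.6, this gives

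$$|F_\delta|=O\big(\min\{\delta^{1-1/\beta},\ \delta/\varepsilon\}^{\,n-2}\big).$$

The two terms both equal $\varepsilon^{\beta-1}$ at $\delta=\varepsilon^\beta$. Their minimum decays geometrically on either side of this scale. □

### 5.4 Two Dimensions

**Proof of Theorem 4.1(1):** At a full root, (7) holds with $n=2$, so each scale contributes $O(1)$.

At any other simple root, name the variables $x,y$ and order the equations so that $\partial f_2/\partial x=0$ there. Then $\partial f_2/\partial y$ and $\partial f_1/\partial x$ are nonzero. Consider a live node of depth at least $d_0$ whose direction is $y$, and let $L$ be its longest side.

By (4), applied first to $f_2$ and then to $f_1$, the intervals computed in the next two steps have length at most $CL^2$. For small $L_*$, the side of length $L$ is therefore not split. Thus the node has at most two grandchildren, and each of them has longest side at most $CL^2$.

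The tolerance is reached after $\log_2\log_2(1/\varepsilon)+O(1)$ such pairs of steps, and each pair at most doubles the number of nodes. The total is $O(\log(1/\varepsilon))$. □

## 6 Systems with Large Trees

Both constructions use two variables $x,y$ which converge just fast enough to avoid being split. The remaining $n-2$ variables are bisected in the meantime.

### 6.1 An Open Set of Systems

**Theorem 6.1** *Let $n\ge3$, and let $f$ have a simple root. Suppose that two columns $(a_k)$ and $(b_k)$ of the Jacobian there have no zero entry, and that*

$$\rho=\frac{\min_k|b_k/a_k|}{\max_k|b_k/a_k|}\quad\text{satisfies}\quad\tfrac12<\rho<\gamma.$$

*Put $\beta'=\log_2(1/\rho)$. There are arbitrarily small starting boxes, with the root in their interior, for which*

$$R(\varepsilon)=\Omega\big(\varepsilon^{-(n-2)(1/\beta'-1)}\big)\ \text{ under rule S},\qquad N(\varepsilon)=\Omega\big(\varepsilon^{-(n-2)(1-\beta')}\big)\ \text{ under rule T}.$$

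*These bounds persist, with the perturbed value of $\rho$, under small changes of the box and of the coefficients of $f$.*

**Proof:**

*Step 1: Normalization.* Place the root at the origin. Call the two variables $x$ and $y$, with $x$ treated first in a cycle; exchanging them does not change $\rho$. Call the others $z$. After scaling the equations and $y$, the linear parts are $x+b_ky+c_k\cdot z$, where $\rho\le|b_k|\le1$ and both extremes occur. Scaling affects only the tolerance, and only by a constant factor.

Call an interval *$(h,e)$-centered* if its endpoints are within $eh$ of $-h$ and $h$. Choose $e_*\in(0,1/4)$ with $\rho(1+e_*)/(1-e_*)\le\gamma$.

For small $h_0$ and $\theta$, let the $x$ and $y$ sides of $B_0$ be $(h_0,e_*/2)$-centered. Let each $z$ side contain $[-\theta h_0,\theta h_0]$ and lie in $[-2\theta h_0,2\theta h_0]$. Put $h_t=\rho^th_0$. A *cell of level $t$* is obtained from the $z$ part of $B_0$ by $t$ bisections in each direction.

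*Step 2: The error terms.* Fix $p$, and a cell $Z$ of level $p$ which meets $[-\theta h_p,\theta h_p]^{n-2}$. There are at least $\big((2\rho)^p/2\big)^{n-2}$ such cells. For $t\le p$, on the cell of level $t$ containing $Z$, we have

$$|z|\le\zeta_t=\theta h_p+4\theta h_02^{-t}\le5\theta h_t.$$

Let $E_t=C(\zeta_t+h_t^2)$ be an upper bound for $|c_k\cdot z|+K(2h_t)^2$ on that cell. Define $e_0=e_*/2$ and $e_{t+1}=e_t+2E_t/h_{t+1}$. Since $1/2<\rho<1$,

$$\sum_{t<p}\frac{2E_t}{h_{t+1}}\le C\sum_{t<p}\big(\theta\rho^{p-t}+\theta(2\rho)^{-t}+h_0\rho^t\big)\le\frac{e_*}2$$

when $\theta$ and $h_0$ are small, independently of $p$. Hence $e_t\le e_*$ for all $t\le p$.

*Step 3: The path to $Z$.* Ignore the tolerance for the moment. We show by induction that there is a node at depth $nt$ whose $x$ and $y$ sides are $(h_t,e_t)$-centered, and whose $z$ part is the cell of level $t$ containing $Z$. Such a node lies in $[-2h_t,2h_t]^n$.

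Let $Y$ be its $y$ side. By Lemma 5.1, the $k$th equation restricts $x$ to $-b_kY$, up to an error $E_t$ at each end. Since $\min|b_k|=\rho$, the new $x$ side $X'$ is $(h_{t+1},e_t+E_t/h_{t+1})$-centered.

Next, the $k$th equation restricts $b_ky$ to $-X'$, with the same error. Since $\max|b_k|=1$, the new $y$ side is $(h_{t+1},e_{t+1})$-centered. By the choice of $e_*$, neither step splits.

At a step in a $z$ direction, the $y$ side contains 0 and the $x$ side contains $\pm\frac34h_{t+1}$. Also $E_t<\frac34h_{t+1}$. By Lemma 5.1(2), no slice is removed. The side is therefore bisected, and we follow the half containing $Z$. This completes the induction.

*Step 4: Counting.* Under rule S, take the least $p$ for which all these nodes at depth $np$ are below tolerance. Then $\rho^p$ is comparable to $\varepsilon$. Each path meets a reported node within $O(1)$ steps of its end, so each reported node accounts for $O(1)$ paths. Hence $R(\varepsilon)\ge c(2\rho)^{(n-2)p}$, which is the first bound.

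Under rule T, take the largest $p$ with $\theta h_02^{-p}\ge\varepsilon$. All the above splits are performed, and $2^p$ is comparable to $1/\varepsilon$. Hence $N(\varepsilon)\ge c(2\rho)^{(n-2)p}$, which is the second bound.

The constants are locally uniform in the coefficients of $f$, and $B_0$ can be chosen to satisfy its conditions strictly. This gives the last assertion. □

**Proof of Theorem 4.2(1) and of the lower bound in Theorem 4.3(1):** Take two positive columns with $\rho$ slightly less than $\gamma$. They are linearly independent, so they can be completed to a nonsingular matrix without zero entries. Apply Theorem 6.1 to the corresponding linear system. □

### 6.2 Jacobians with Zero Entries

At a full root, Lemma 5.4 prevents a side from being clipped far below the others. With zero entries, $n-2$ sides can be made extremely short early in the computation. Nearly all of their later splits then count.

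**Proof of Theorem 4.2(2):** Put $q=n-2\ge3$, and order the variables as $x,y,z_1,\dots,z_q$. For small $\eta>0$, let

$$\omega=\frac{q-1}{1-2\eta},\qquad g=\omega+q-2\ge3.$$

We assume that $(g+1)\eta\le\gamma/3$ and $\eta<\gamma^4$. Define

$$\ell_1(z)=\omega z_1+z_2+\dots+z_q,\qquad\ell_i(z)=z_1-z_i\quad(2\le i\le q).$$

Our system, represented with degree one in each variable, is

$$x-y=0,\qquad x-\gamma y=0,\qquad\ell_i(z)-xy=0\quad(1\le i\le q). \tag{8}$$

The forms $\ell_i$ are independent, so the origin is the only root and is simple.

Let $S(\sigma)$ be the box in $z$ whose upper endpoints all equal $\sigma$, and whose lower endpoints are

$$-(1-2\eta)\sigma,\quad-g\sigma,\ \dots,\ -g\sigma,\quad-(g-1)\sigma/2.$$

Let $\Lambda$ be the largest value of the $\ell_i$ on $S(1)$, and put $\sigma_0=\gamma^4/\Lambda$. We start from

$$B_0=[-\gamma,\gamma]\times[-1,1]\times S(\sigma_0).$$

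Number the cycles $t=0,1,\dots$, put $h_t=\gamma^t$, and ignore the tolerance until Step 4.

*Step 1: The $x$ and $y$ sides along the root.* While the box contains the origin, the last $q$ equations vanish somewhere on every $x$ slice and every $y$ slice. They therefore do not clip these two sides.

The first step splits the $x$ side at 0, and we follow $[0,\gamma]$. The next step reduces the $y$ side to $[0,\gamma]$. From then on, both sides shrink by exactly $\gamma$ per cycle and are not split. So both equal $[0,h_{t+1}]$ during the $z$ steps of cycle $t$.

*Step 2: The $z$ sides along the root.* We claim that the $z$ part is $S(\sigma_0\eta^j)$ at the start of cycle $2j$.

Assume this for $j$, and put $\sigma=\sigma_0\eta^j$. During the next two cycles, $\ell_i\le\gamma^4\eta^j\le h_{2j+2}^2$ on the box. Since $xy$ ranges over $[0,h_{t+1}^2]$, the equations act on $z$ exactly as the inequalities $\ell_i(z)\ge0$ do.

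Write the $z$ sides as $[-l_i,u_i]$. Before any split, the steps for $z_1$ and for $z_i$ with $i\ge2$ make the replacements

$$l_1\leftarrow\min\Big\{l_1,\dots,l_q,\ \frac{u_2+\dots+u_q}{\omega}\Big\},$$

$$u_i\leftarrow\min\{u_i,u_1\},\qquad l_i\leftarrow\min\Big\{l_i,\ \omega u_1+\sum_{k\ne1,i}u_k\Big\}.$$

After a split we keep the half containing 0. In the first cycle:

- The $z_1$ side is not clipped. It is split at its midpoint, so $u_1=\eta\sigma$.
- For $1<i<q$, clipping gives $u_i=\eta\sigma$ and leaves $l_i\ge\sigma$. Whether or not a split follows, we retain $u_i=\eta\sigma$ and $l_i\ge\sigma/3$.
- The $z_q$ side becomes $[-g\eta\sigma,\eta\sigma]$. It is not split, since $(g+1)\eta\le\gamma/3$.

In the second cycle:

- The $z_1$ side becomes $[-(1-2\eta)\eta\sigma,\eta\sigma]$. It keeps a fraction $2\eta\le\gamma$ of its length and is not split.
- For $1<i<q$, the side becomes $[-g\eta\sigma,\eta\sigma]$. It keeps a fraction at most $3(g+1)\eta\le\gamma$ and is not split.
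- The $z_q$ side is not clipped. It is split, and we keep $[-(g-1)\eta\sigma/2,\eta\sigma]$.

The result is $S(\eta\sigma)$, which proves the claim.

*Step 3: A cube that is not clipped.* The point at which all $\ell_i$ equal $1/2$ has $z_1=q/(2\omega+2q-2)$ and $z_i=z_1-1/2$ for $i\ge2$. It lies in the interior of $S(1)$. Choose a cube $Q_1\subset S(1)$ around it on which $\gamma s_1\le\ell_i\le s_1$ for all $i$, where $s_1=1/(2\sqrt\gamma)$.

Fix $j\ge1$, and put $\sigma=\sigma_0\eta^j$, $Q=\sigma Q_1$ and $s=\sigma s_1$. Let $p>2j$ satisfy $s\le h_p^2/2$. Consider the node of Step 2 at the start of cycle $2j$, and those of its descendants whose $z$ part meets $Q$. We show that at the start of cycle $t$, for $2j\le t\le p$, their $x$ and $y$ sides have the form

$$[a,h_t]\ \text{ and }\ [b,h_t],\qquad0\le a,b\le s/h_t. \tag{9}$$

This is true for $t=2j$. Assume it for some $t<p$, and let $\zeta\in Q$ belong to the $z$ part, so that $\gamma s\le\ell_i(\zeta)\le s$.

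For $x\in[s/h_t,h_{t+1}]$, the values $x$, $x/\gamma$ and $\ell_i(\zeta)/x$ all lie in $[s/h_t,h_t]$, and hence in the $y$ side. So every equation has a zero on that slice. The second equation excludes $x>h_{t+1}$. The new $x$ side is therefore $[a',h_{t+1}]$, with $a\le a'\le s/h_t$.

For $y\in[s/h_{t+1},h_{t+1}]$, the values $y$, $\gamma y$ and $\ell_i(\zeta)/y$ all lie in $[s/h_t,h_{t+1}]$, and hence in the new $x$ side. The first equation excludes $y>h_{t+1}$. The new $y$ side is therefore $[b',h_{t+1}]$, with $b\le b'\le s/h_{t+1}$.

Neither side keeps more than a fraction $\gamma$ of its length, so neither is split. This proves (9) for $t+1$.

Taking $y=h_{t+1}$ in the last argument shows that each equation has a zero in the current box with $z=\zeta$. Hence the $z$ steps remove no point of $Q$.

*Step 4: Counting.* Every $z$ step shrinks its side by a factor $\max\{\gamma,1/2\}$ or better. After a number $t_1$ of cycles, independent of $j$, all $z$ sides are at most a quarter of the side of $Q$.

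The $z$ parts still cover $Q$. Those which meet the concentric cube of half the size lie inside $Q$, and one of them has positive volume. By Step 3, that box and its descendants are bisected at every later $z$ step. This gives

$$2^{q(p-2j-t_1)}$$

nodes at depth $np$, provided that $p\ge2j+t_1$.

Given $\varepsilon$, take the least $p$ with $h_p<\varepsilon$, and then the least $j\ge1$ with $s\le h_p^2/2$. We have $2j=\vartheta p+O(1)$, where $\vartheta=4\log\gamma/\log\eta<1$. So $p\ge2j+t_1$ for small $\varepsilon$.

The nodes at depth $np$ are below tolerance, since their $z$ sides are $O(\varepsilon^2)$. On the other hand, the $x$ side at the start of cycle $t$ is at least $h_t/2$. The tolerance is therefore met only within the last $O(1)$ cycles, and

$$R(\varepsilon)\ge c\,2^{q(1-\vartheta)p}=\Omega\big(\varepsilon^{-(n-2)(1-\vartheta)/\beta}\big).$$

Since $\vartheta\to0$ as $\eta\to0$, the theorem follows. □

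## 7 Examples and Applications

The counts in this section are derived exactly; they are not measurements. We take $\gamma=0.8$.

### 7.1 Examples

#### 7.1.1 Three Linear Equations

Consider (1), and put $h_t=(3/4)^t$. Suppose that cycle $t$ starts with $x$ and $y$ sides $[-h_t,h_t]$, and with a $z$ side of length $2^{1-t}$ whose distance from 0 is $d\le h_{t+1}$.

The second equation reduces the $x$ side to $[-h_{t+1},h_{t+1}]$, and the first then does the same to the $y$ side. The third equation removes nothing more, because $6h_t+d\le7h_t$ and $7h_{t+1}+d\le8h_{t+1}$. It allows all $|z|\le15h_{t+1}$, so the $z$ side is bisected without being clipped.

Now $2h_{67}<10^{-8}<2h_{66}$. Every dyadic interval of length $2^{-65}$ which meets $[-h_{67},h_{67}]$ therefore gives a reported box. There are at least $\frac34(3/2)^{66}>3\times10^{11}$ of them. Under rule T, the tree still has at least $(3/2)^{28}>8\times10^4$ nodes.

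#### 7.1.2 An Orthogonal Jacobian

The vectors $(3,4,5)$, $(20,15,-24)$ and $(-171,172,-35)$ are mutually orthogonal. After normalization they are the columns of an orthogonal matrix, and the first two give $\rho=9/16$. By Theorem 6.1, the power law occurs for suitable starting boxes even at a root of condition number 1.

#### 7.1.3 Simultaneous Clipping

One may instead compute all $n$ intervals from the same box, and then split every side that fails the test. Apply this variant to

$$4x-3y=0,\qquad3x-4y=0,\qquad4x-4y+z=0$$

on $[-1,1]^3$. As long as the $z$ side is within $h_t$ of 0, the $x$ and $y$ sides shrink by $3/4$ and the $z$ side is bisected. There are again at least $(3/2)^t$ boxes after $t$ rounds.

### 7.2 Choosing a Splitting Rule

The following table gives, to two decimals, the optimal worst-case exponents of $1/\varepsilon$ for $\gamma=0.8$. Corollary 5.7 of [10] gives the exponent $3.11\,n$.

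| Rule | Roots | Dimension | Exponent |
|---|---|---|---|
| S | simple | $n=2$ | 0 (logarithmic size) |
| S | full | $n\ge3$ | $2.11\,(n-2)$ |
| S | simple | $n\ge5$ | $3.11\,(n-2)$ |
| T | full | $n\ge3$ | $0.68\,(n-2)$ |
| G | simple | $n\ge2$ | 0 (logarithmic size) |

For $n\ge4$, the second row exceeds $n$. On some linear systems, rule S thus reports more roots than there are cells in a uniform grid of mesh $\varepsilon$.

Lowering $\gamma$ to $1/2$ cures full roots. By Theorem 4.2(2), however, no threshold cures all simple roots when $n\ge5$. Rule G does, and it changes a single comparison, in line 16 of PP-Recur in [10].

The Linear Programming algorithm of [10] is also free of this power law. It retains only points $x$ for which $(x,0)$ lies in every unprojected hull. Near a simple root at the origin, the proofs of Lemmas 5.1 and 5.2 give $|Ax|\le CL^2$ at such points. Its tree therefore has depth at most $\log_2\log_2(1/\varepsilon)+O(1)$, and at most $O(\log^n(1/\varepsilon))$ nodes.

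## 8 Concluding Remarks

The convergence rate of the box containing a root does not determine the cost of the PP algorithm. A side may fail to shrink simply because it is already much shorter than the others, and rule S responds by making it shorter still. At full roots in three or more variables, this produces a transition at $\gamma=1/2$ from logarithmic cost to a power law.

One gap remains in the worst-case exponents for rule S with $1/2\le\gamma<1$. For $n=3$ and $n=4$, when zero entries are allowed, we have shown only that the exponent lies between $(n-2)(1/\beta-1)$ and $(n-2)/\beta$. We have also not determined the exponent of rule T at roots which are not full, or upper bounds for simultaneous clipping. Finally, Theorem 6.1 gives only a sufficient condition for a power law. It would be useful to know exactly which Jacobians admit one.
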